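# Randomized sampling numbers for weighted mixed Wiener and Sobolev classes in $L_q$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exact orders for randomized recovery from $n$ function values in the weighted mixed Wiener classes $\mathcal A_p^\alpha(\mathbb T^d)$ with $\alpha>(1-1/p)_+$. For $0<p\le2$ and errors in $L_q$, $1\le q\le2$, the order is that of the Gelfand numbers in $L_2$, and independent uniform points attain it. For $1\le p\le2<q<\infty$ the order is $n^{-(\alpha+1/p+1/q-1)}$, with no logarithm in any dimension. The logarithm also disappears for the mixed Sobolev classes $W_p^\alpha(\mathbb T^d)$ with $1<p<q<\infty$ and $\alpha>1/p$. For these last two ranges of $p$ we also find the exact order in $L_\infty$, where a logarithm survives only for small smoothness. The algorithms that remove the logarithm are adaptive and non-linear. Only function evaluations are counted, and constants depend on $d$.

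**Outline**

1. Introduction
2. Randomized sampling numbers in $L_2$
3. Randomized sampling numbers in $L_q$
4. Randomized sampling numbers in $L_\infty$
5. Deterministic and randomized sampling numbers

## 1. Introduction

### Weighted mixed Wiener and Sobolev spaces

Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ and $e_k(x)=e^{2\pi ik\cdot x}$. The Wiener space $\mathcal A_p^\alpha$, $0<p\le 2$, and the Sobolev space $W_p^\alpha$, $1<p<\infty$, carry the (quasi-)norms
$$\|f\|_{\mathcal A_p^\alpha}=\Big(\sum_{k\in\mathbb Z^d}\prod_{l=1}^d(1+|k_l|)^{\alpha p}|\hat f(k)|^p\Big)^{1/p},\qquad 
\|f\|_{W_p^\alpha}=\Big\|\sum_{k\in\mathbb Z^d}\prod_{l=1}^d(1+k_l^2)^{\alpha/2}\hat f(k)e_k\Big\|_p .$$
The spaces coincide for $p=2$. For $\alpha>(1-1/p)_+$ and $\alpha>1/p$, respectively, their unit balls are compact in $C(\mathbb T^d)$. We write $X$ for the space under consideration and $\mathcal F$ for its unit ball.

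### Sampling and Gelfand numbers

- The *sampling number* $\varrho_n(X)_q$ is the smallest worst-case $L_q$-error on $\mathcal F$ that can be achieved with $n$ fixed points and an arbitrary reconstruction map.
- The *Gelfand number* $c_n(X)_q$ is the infimum of $\sup_{f\in\mathcal F\cap M}\|f\|_q$ over closed subspaces $M$ of codimension less than $n$. It bounds from below the error of all deterministic methods with fewer than $n$ linear measurements.
- A *randomized algorithm* is a measurable random family $(A_\omega)$ of algorithms. Each $A_\omega$ evaluates $f$ at no more than $n$ points, which may depend on the values already seen, and returns an element of $L_q$. The *randomized sampling number* is
$$\varrho_n^{\rm ran}(X)_q=\inf_{(A_\omega)}\ \sup_{f\in\mathcal F}\ \mathbb E\,\|f-A_\omega(f)\|_q .$$

### Motivation

- Moeller [1] showed $c_n(\mathcal A_p^\alpha)_2\asymp n^{-(\alpha+\lambda)}\log(n)^{(d-1)\alpha}$, where $\lambda=1/p-1/2$. The upper bounds for sampling obtained from $\ell_1$-minimization [1, 2, 3] exceed this by a power of $\log n$.
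- For $2<q<\infty$ the gap between the bounds in [3] and [4] grows with $d$. The correct power of the logarithm is posed as an open problem in [4].
- For isotropic Sobolev spaces embedded in $C$, randomization does not improve the order of sampling recovery [8].
- For mixed smoothness, Krieg [10], building on [9], found the order of $\varrho_n^{\rm ran}(W_2^\alpha)_2$. Polynomial rates in $L_\infty$ were studied in [11], and random linear functionals in [12]. To our knowledge, the exact orders below were not known for $d\ge2$, except for $p=2\ge q$.

We will use the following deterministic bounds, in which the power of the logarithm does not matter.

**Proposition 1** ([3, Corollary 6.2] and [7, Chapter 5]). *There is $C_0=C_0(\alpha,p,d)$ such that*
$$\varrho_n(\mathcal A_p^\alpha)_2\lesssim n^{-(\alpha+\lambda)}\log(n)^{C_0}\quad(1\le p\le2,\ \alpha>1-1/p),$$
$$\varrho_n(W_p^\alpha)_p\lesssim n^{-\alpha}\log(n)^{C_0}\quad(1<p<\infty,\ \alpha>1/p).$$

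### Results

We settle the randomized versions of the questions in [1] and, for $1\le p\le2$, in [4]. The table holds for all $d\in\mathbb N$, with $\alpha>(1-1/p)_+$ for Wiener spaces and $\alpha>1/p$ for Sobolev spaces.

| space | target | order of $\varrho_n^{\rm ran}$ |
|---|---|---|
| $\mathcal A_p^\alpha$, $0<p\le2$ | $1\le q\le2$ | $n^{-(\alpha+\lambda)}\log(n)^{(d-1)\alpha}$ |
| $\mathcal A_p^\alpha$, $1\le p\le2$ | $2<q<\infty$ | $n^{-(\alpha+1/p+1/q-1)}$ |
| $\mathcal A_p^\alpha$, $1\le p\le2$ | $q=\infty$ | $n^{-(\alpha+1/p-1)}\log(n)^{(d-1)(2-2/p-\alpha)_+}$ |
| $W_p^\alpha$, $1<p<\infty$ | $p<q<\infty$ | $n^{-(\alpha-1/p+1/q)}$ |
| $W_p^\alpha$, $1<p<\infty$ | $q=\infty$ | $n^{-(\alpha-1/p)}\log(n)^{(d-1)(1-\alpha)_+}$ |

For example, the unit ball of $W_2^\alpha(\mathbb T^d)$, $\alpha\ge1$, can be recovered in the uniform norm at the univariate rate $n^{-\alpha+1/2}$. Every deterministic method loses the factor $\log(n)^{(d-1)\alpha}$.

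Throughout, $n$ is large and $1/p+1/p'=1$. Constants never depend on $n$ or $f$. For upper bounds it suffices to use $O(n)$ function values. Each minimization below is that of a lower semicontinuous function over a compact subset of $\mathcal F$, so minimizers exist and can be selected measurably [18].

## 2. Randomized sampling numbers in $L_2$

**Theorem 2.** *For $d\in\mathbb N$, $0<p\le2$, $\alpha>(1-1/p)_+$ and $1\le q\le2$ we have*
$$\varrho_n^{\rm ran}(\mathcal A_p^\alpha)_q\asymp n^{-(\alpha+\lambda)}\log(n)^{(d-1)\alpha}.$$
*The upper bound is attained with independent uniform points.*

*Idea of proof.* As in [9, 10], we repeatedly estimate the Fourier coefficients of the residual from fresh samples. We replace the linear projection used there by a projection onto $\mathcal F$ in a weak norm.

### An interpolation inequality

Enumerate $\mathbb Z^d$ as $k^1,k^2,\dots$ so that $\omega_j=\prod_l(1+|k^j_l|)^\alpha$ is non-decreasing. Then $\omega_j\asymp j^\alpha\log(j+1)^{-(d-1)\alpha}$.

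For $v>2$ define $\vartheta\in[0,1)$ by $\frac12=\frac{1-\vartheta}p+\frac\vartheta v$, and put $\kappa=\frac{2\vartheta}{v(1-\vartheta)}$. Fix $v$ so large that $\kappa<\alpha$. Then $(j/N)^\kappa\lesssim\omega_j/\omega_N$ for $j\ge N$. Set
$$\Phi_N(z)=\Big(\frac1N\sum_{j\ge1}\min\{1,N/j\}^2|z_j|^v\Big)^{1/v}.$$

Let $u\in\mathcal F-\mathcal F$ and $z_j=\hat u(k^j)$. The first $N$ entries of $z$ have $\ell_2$-norm at most $\sqrt N\,\Phi_N(z)$. For $j>N$ write
$$|z_j|=\big((j/N)^\kappa|z_j|\big)^{1-\vartheta}\big((N/j)^{2/v}|z_j|\big)^\vartheta .$$
By Hölder's inequality, the $\ell_2$-norm of these entries is at most a constant times
$$\omega_N^{-(1-\vartheta)}\big(N^{1/v}\Phi_N(z)\big)^\vartheta=\big(N^{-\lambda}\omega_N^{-1}\big)^{1-\vartheta}\big(\sqrt N\,\Phi_N(z)\big)^\vartheta .$$
Consequently
$$\|u\|_2\lesssim\sqrt N\,\Phi_N(\hat u)+N^{-\lambda}\omega_N^{-1}.\tag{1}$$

### Upper bound

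Given an approximation $f^\circ\in\mathcal F$ of $f\in\mathcal F$, put $g=f-f^\circ$. Draw independent uniform points $x_1,\dots,x_m$ and form
$$y_j=\widehat{f^\circ}(k^j)+\frac1m\sum_{i=1}^m g(x_i)\overline{e_{k^j}(x_i)}.$$
Then $\mathbb Ey_j=\hat f(k^j)$. The weights in $\Phi_N$ sum to at most 2. Symmetrization, followed by Khintchine's inequality for fixed points $x_i$, therefore gives
$$\mathbb E\,\Phi_N(y-\hat f)\lesssim \frac1m\,\mathbb E\Big(\sum_i|g(x_i)|^2\Big)^{1/2}\le m^{-1/2}\|g\|_2 .$$

Let $f^+$ minimize $\Phi_N(y-\hat\phi)$ over $\phi\in\mathcal F$. Then $\Phi_N(\hat f-\widehat{f^+})\le2\Phi_N(y-\hat f)$, and (1) yields
$$\mathbb E\|f-f^+\|_2\le C\sqrt{N/m}\,\|f-f^\circ\|_2+CN^{-\lambda}\omega_N^{-1}.$$

Fix an integer $L$ with $C/\sqrt L\le2^{-\alpha-\lambda-1}$. Start from $0$ and perform this step with $N=2^i$, $m=L2^i$ for $i=0,\dots,J$. By induction the final expected error is $\lesssim2^{-J(\alpha+\lambda)}(J+1)^{(d-1)\alpha}$. Fewer than $L2^{J+1}$ points are used.

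### Lower bound

We use the Gaussian averaging method of [13], and may take $q=1$. Let $N=2n$ and $T=\operatorname{span}\{e_{k^j}:j\le N\}$. The class $\mathcal F$ contains the $L_2$-ball of $T$ of radius $N^{-\lambda}\omega_N^{-1}$. By scaling, it suffices to prove an error of at least $R/100$ on the ball of radius $R=10\sqrt N$. We may assume that outputs have $L_1$-norm at most $2R$, since larger outputs can be replaced by $0$.

Let $G$ be a standard complex Gaussian element of $T$, and let $A$ be a deterministic adaptive algorithm with $n$ evaluations. Given the observations, $G$ is a known function plus a standard Gaussian element $G'$ of a subspace of dimension at least $n$. Its pointwise variance satisfies $\sigma^2\le N$ and $\int\sigma^2\ge n$. By symmetry of $G'$,
$$\mathbb E\|G-A(G)\|_1\ge\mathbb E\|G'\|_1\ge\frac{\sqrt\pi}2\,\frac n{\sqrt N}\ge0.4\sqrt N .$$
The event $\|G\|_2>R$ contributes at most $3\,\mathbb E\|G\|_2^2/R=0.3\sqrt N$. Its complement thus contributes at least $R/100$. Fubini's theorem extends this to randomized algorithms. ∎

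## 3. Randomized sampling numbers in $L_q$

From now on we treat two cases together:

- **(A)** $X=\mathcal A_p^\alpha$ with $1\le p\le2$, $\ r:=\alpha-1/p'>0$ and $w:=2$.
- **(W)** $X=W_p^\alpha$ with $1<p<\infty$, $\ r:=\alpha-1/p>0$ and $w:=p$.

**Theorem 3.** *In cases (A) and (W), for $d\in\mathbb N$ and $w<q<\infty$,*
$$\varrho_n^{\rm ran}(X)_q\asymp n^{-r-1/q}.$$

*Idea of proof.* A sparse grid pays separately for each of the roughly $\log(n)^{d-1}$ shapes of dyadic boxes of volume $1/n$. After a deterministic first approximation, however, the residual is large only on a set $\Omega$ of polynomially small measure. A mixed difference of the residual can be large only if one of its nodes lies in $\Omega$. So we draw one random sample and complete each point that falls into $\Omega$ to mixed differences of every shape. This gives each shape the benefit of $n$ samples, at total cost $O(n)$.

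Locating large values first and then concentrating samples on them appears in Heinrich's work on mixed-norm spaces [14]. Our use of fresh samples to build dual certificates is related to Gross's golfing scheme [15].

### Dyadic blocks

For $t\in\mathbb Z^d$ write $|t|=\sum_l|t_l|$. For $t\in\mathbb N_0^d$ let $\mathcal T_t$ be the span of the $2^{|t|}$ functions $e_k$ with $\lfloor2^{t_l-1}\rfloor\le|k_l|<2^{t_l}$ for all $l$. Let $f_t$ be the orthogonal projection of $f$ onto $\mathcal T_t$.

We use two standard facts from [7]. First, $\|f_t\|_v\lesssim\|f\|_v$ for $1<v<\infty$. Second, Nikol'skii's inequality $\|u\|_v\lesssim2^{|t|(1/a-1/v)}\|u\|_a$ holds for $u\in\mathcal T_t$ and $1\le a\le v\le\infty$. Put
$$\|f\|_{B^\gamma_{v,\theta}}=\big\|(2^{\gamma|t|}\|f_t\|_v)_t\big\|_{\ell_\theta}.$$

**Proposition 4** (Jawerth–Franke type embeddings, see [7, Section 3.4]). *For $1<a<b<v<\infty$ and $\beta\ge0$, with $W_b^0=L_b$,*
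$$B_{a,b}^{\beta+1/a-1/b}\hookrightarrow W_b^\beta\hookrightarrow B_{v,b}^{\beta-1/b+1/v}.$$

Given $w<v<\infty$ and $u\in\mathcal T_t$, set $[u]_t=\|\hat u\|_{\ell_1}$ in case (A) and $[u]_t=2^{|t|/v}\|u\|_v$ in case (W). Hölder's inequality in case (A), and Proposition 4 in case (W), give
$$\big\|(2^{r|t|}[f_t]_t)_t\big\|_{\ell_p}\lesssim\|f\|_X,\qquad\|f_t\|_\infty\lesssim2^{-r|t|}\|f\|_X.\tag{2}$$

### Mixed differences

Let $h_j=2^{-j-1}$, and write $\nu h_s=(\nu_1h_{s_1},\dots,\nu_dh_{s_d})$ for $\nu\in\mathbb Z^d$ and $s\in\mathbb N_0^d$. The operator $\Delta_s$ takes the forward difference with step $h_{s_l}$ in each variable $l$ for which $s_l\ge1$. For $u\in\mathcal T_t$,
$$\|\Delta_su\|\lesssim\kappa(s,t)\|u\|,\qquad\kappa(s,t)=\prod_l\min\{1,2^{t_l-s_l}\}.\tag{3}$$
This holds for the norms of $L_a$, $1\le a\le\infty$, by Bernstein's inequality, and directly for $\|\hat u\|_{\ell_1}$.

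If $0<\gamma<1$ and $0\le\delta<\min\{\gamma,1-\gamma\}$, then $2^{\gamma(|s|-|t|)+\delta|s-t|}\kappa(s,t)$ is a summable function of $s-t$. For $1\le\theta\le\infty$ and $z_t\ge0$, Young's inequality gives
$$\Big\|\Big(2^{\gamma|s|}\sum_t2^{\delta|s-t|}\kappa(s,t)z_t\Big)_s\Big\|_{\ell_\theta}\lesssim\big\|(2^{\gamma|t|}z_t)_t\big\|_{\ell_\theta}.\tag{4}$$

On the spectrum of $\mathcal T_s$, each factor of the symbol of $\Delta_s$ has a reciprocal with uniformly bounded size and variation. Hence $\|f_s\|_v\lesssim\|\Delta_sf\|_v$ by the Marcinkiewicz multiplier theorem. Together with (3) and (4), this shows for $1<v<\infty$ and $0<\gamma<1$ that
$$\|f\|_*:=\big\|(2^{\gamma|s|}\|\Delta_sf\|_v)_s\big\|_{\ell_p}\asymp\|f\|_{B^\gamma_{v,p}}.\tag{5}$$

### The first approximation

Let $P_0$ be a set of $n$ points realizing the bound in Proposition 1. Let $\mathcal N$ consist of all $g\in2\mathcal F$ that vanish on $P_0$. Then
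$$\|g\|_w\lesssim n^{-r-1/w}\log(n)^{C_0}\qquad(g\in\mathcal N).\tag{6}$$
Our algorithms first evaluate $f$ on $P_0$. We call $f^\circ\in\mathcal F$ *admissible* if it agrees with $f$ there. In that case $f-f^\circ\in\mathcal N$.

**Lemma 5.** *Let $w<v\le\infty$ and $0\le\gamma<\min\{1,r(1-w/v)\}$. There is $C$ such that, with $2^S=n\log(n)^C$, every $g\in\mathcal N$ satisfies*
$$\sum_{|s|>S}2^{\gamma|s|}\|\Delta_sg\|_v\lesssim n^{\gamma-r-1/v},\qquad\|g\|_\infty\lesssim n^{-r}\log(n)^C .$$

*Proof.* Nikol'skii's inequality and $\|g_t\|_v\le\|g_t\|_w^{w/v}\|g_t\|_\infty^{1-w/v}$, combined with (2) and (6), give
$$\|g_t\|_v\lesssim n^{-r-1/v}\log(n)^{C_0}\min\big\{(2^{|t|}/n)^{1/w-1/v},\ (n/2^{|t|})^{r(1-w/v)}\big\}.$$
Summing this over $t$ with $v=\infty$ proves the second claim.

For the first, fix $\gamma<\gamma'<\min\{1,r(1-w/v)\}$. The minimum above is at most $(n/2^{|t|})^{\gamma'}$. By (3) and (4) with $\theta=\infty$,
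$$\|\Delta_sg\|_v\lesssim n^{-r-1/v}\log(n)^{C_0}(n/2^{|s|})^{\gamma'}.$$
The sum in question is thus $\lesssim n^{\gamma-r-1/v}\log(n)^{C_0+d-1-C(\gamma'-\gamma)}$. Take $C$ large. ∎

### Random quadrature on one block

**Lemma 6.** *Let $w<v<\infty$ and $\varepsilon,\delta>0$. There are $c,K>0$ with the following property. For $m\in\mathbb N$ and $t\in\mathbb N_0^d$ put $D=2^{|t|}/m$ and*
$$\pi_t(u)=\varepsilon\|u\|_v+K\,\mathbf 1_{\{D\ge c\}}D^\delta m^{-1/v}[u]_t\qquad(u\in\mathcal T_t).$$
*If $\psi$ is bounded, $\|\psi\|_{v'}\le1$, and $x_1,\dots,x_m$ are independent and uniform, then*
$$\mathbb E\sup_{\pi_t(u)\le1}\Big|\int u\psi-\frac1m\sum_{i=1}^m(u\psi)(x_i)\Big|\le\varepsilon .$$

*Proof.* Let $\xi_i$ be independent random signs and $a_i=\psi(x_i)/m$. Consider the discrete measure $\sigma$ given by $\sigma(u)=\sum_i\xi_ia_iu(x_i)$. By symmetrization it suffices to find random variables $U_1,U_2\ge0$ such that, for all $u\in\mathcal T_t$,
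$$|\sigma(u)|\le U_1\|u\|_v+U_2[u]_t,\qquad\mathbb EU_1\le\frac{\varepsilon^2}4,\qquad\mathbb EU_2\le\frac\varepsilon4K\,\mathbf 1_{\{D\ge c\}}D^\delta m^{-1/v}.\tag{7}$$

*Small blocks, and case (W).* Let $V$ be a tensor de la Vallée Poussin kernel that reproduces $\mathcal T_t$ and satisfies $\|V\|_b\lesssim2^{|t|(1-1/b)}$ for $1\le b\le\infty$. Then $|\sigma(u)|\le\|u\|_v\|V*\sigma\|_{v'}$.

If $v'\le2$, then $\mathbb E\|V*\sigma\|_{v'}^{v'}\le m^{1-v'}\|V\|_{v'}^{v'}$. If $v'>2$, Rosenthal's inequality gives, up to a constant, the same bound plus the term
$$m^{-v'/2}\big\||\psi|^2*|V|^2\big\|_{v'/2}^{v'/2}\le m^{-v'/2}\|V\|_2^{v'}.$$
Therefore
$$\mathbb E\|V*\sigma\|_{v'}\lesssim D^{1/v}+\mathbf 1_{\{v<2\}}D^{1/2}.$$
For $c$ small and $D<c$, this proves (7) with $U_2=0$. For $D\ge c$ the right side is at most $C_cD^{1/v}$. In case (W) this proves (7) with $U_1=0$ and $K$ large.

*Case (A) with $D\ge c$.* Here $v>2$. Fix the points $x_i$. For $b\in\mathbb C^{2m}$ define a measure by
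$$\sigma_b(u)=\sum_i\xi_i\big(b_iu(x_i)+b_{m+i}u(-x_i)\big).$$
Consider the multilinear map
$$(b^1,\dots,b^j)\mapsto V*\sigma_{b^1}*\dots*\sigma_{b^j},$$
whose values are functions of $(\xi,x)$. Its norm from $\ell_1\times\dots\times\ell_1$ to $L_1$ is at most $\|V\|_1$. By Parseval's identity and the inequalities of Hölder and Khintchine, its norm from $\ell_2\times\dots\times\ell_2$ to $L_2$ is at most $\|V\|_2(2\sqrt j)^j$. Multilinear interpolation [17, Theorem 4.4.1] gives, with a constant independent of $j$,
$$\mathbb E_\xi\|V*\sigma_b^{*j}\|_{v'}\lesssim2^{|t|/v}\big(2\sqrt j\,\|b\|_{v'}\big)^j.\tag{8}$$

We have $\sigma=\sigma_b+i\sigma_{\tilde b}$ with $b=(a,\bar a)/2$ and $\tilde b=(a,-\bar a)/(2i)$. Both measures take real values on every $e_k$, and both vectors have $\ell_{v'}$-norm at most $\|a\|_{v'}$. So it suffices to treat $\sigma_b$, and we may assume $a\ne0$.

Fix an integer $L\ge1/(v\delta)$ and a trigonometric polynomial $\Theta$ with Taylor series $\Theta(z)=z+\sum_{j>L}\theta_jz^j$. Then $|\theta_j|\le C_L^j/j!$. For $\Lambda\ge1$ put $T=\Lambda\|a\|_{v'}$ and $z_k=\sigma_b(e_k)$. Since $z_k^j=\sigma_b^{*j}(e_k)$,
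$$\sigma_b(u)=\sum_k\hat u(k)\,T\,\Theta(z_k/T)-\sum_{j>L}\theta_jT^{1-j}\sigma_b^{*j}(u).$$

The function $\Theta$ is bounded on $\mathbb R$, so the first sum has modulus $\lesssim T\|\hat u\|_{\ell_1}$. The second has modulus at most $\|u\|_v\sum_{j>L}|\theta_j|T^{1-j}\|V*\sigma_b^{*j}\|_{v'}$. Now use (8), the convergence of $\sum_j(2C_L\sqrt j)^j/j!$, and $\mathbb E\|a\|_{v'}\le m^{-1/v}$. We obtain the first inequality of (7) with
$$\mathbb EU_1\lesssim\Lambda^{-L}D^{1/v},\qquad\mathbb EU_2\lesssim\Lambda m^{-1/v}.$$
Choose $\Lambda=K'D^\delta$ with $K'$ large, and then $K$ large. Since $D\ge c$ and $L\delta\ge1/v$, this gives $\Lambda\ge1$ and (7). ∎

### One sample for all shapes

**Proposition 7.** *In cases (A) and (W), let $w<v<\infty$ and $0<\gamma<\min\{1,r(1-w/v)\}$. There is a randomized algorithm with $O(n)$ evaluations that returns, for every $f\in\mathcal F$, an admissible $\tilde f$ with*
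$$\mathbb E\|f-\tilde f\|_{B^\gamma_{v,p}}\lesssim n^{\gamma-r-1/v}.$$

*Proof.* Take $S$ from Lemma 5, fix $0<\delta<\min\{\gamma,1-\gamma,r-\gamma\}$, and put
$$\zeta=\tfrac12\big(\tfrac1w-\tfrac1v\big),\qquad\tau=n^{-r-1/v-\zeta}.$$
Small numbers $\eta,\varepsilon>0$ will be chosen below. For $1\le m\le n$, take $\pi_t$ from Lemma 6 and set
$$\Pi_s(U)=\sum_t2^{\delta|s-t|}\pi_t(U_t).$$

*Step 1: the update.* Given an admissible $f^\circ$, write $g=f-f^\circ$ and $\Omega=\{|g|>\tau\}$. Proceed as follows.

1. Evaluate $f$ at independent uniform points $x_1,\dots,x_m$.
2. For each $x_i\in\Omega$, each $|s|\le S$ and each $\nu\in\{-1,0,1\}^d$, evaluate $f$ at $x_i+\nu h_s$. If this would need more than $m$ values, abort and return $f^\circ$.
3. Let $\mathcal K$ be the set of all $\phi\in\mathcal F$ that match every value observed so far. For each $|s|\le S$, let $f^{(s)}$ minimize $\|\Delta_s(\phi-f^\circ)\|_v+\Pi_s(\Delta_s(\phi-f^\circ))$ over $\mathcal K$.
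4. Return a minimizer $f^+$ over $\mathcal K$ of $\big\|(2^{\gamma|s|}\|\Delta_s(\phi-f^{(s)})\|_v)_{|s|\le S}\big\|_{\ell_p}$.

This costs at most $2m$ values, and the output is admissible. By (6), $|\Omega|\lesssim n^{-\zeta}\log(n)^{C_0}$. By Markov's inequality the probability of aborting is at most $3^d(S+1)^d|\Omega|\le1/4$. In Steps 2–4 we analyze the update as if it never aborted.

*Step 2: a dual certificate.* Fix $s$ with $|s|\le S$, and put $F=\Delta_sg$ and $H=\Delta_s(f^{(s)}-f^\circ)$. Outside
$$\Omega_s=\bigcup_{\nu\in\{0,1\}^d}(\Omega-\nu h_s)$$
we have $|F|\le2^d\tau$. Hence there is a bounded $\psi$, vanishing outside $\Omega_s$, with
$$\|\psi\|_{v'}\le1,\qquad\int F\psi=\|F\mathbf 1_{\Omega_s}\|_v\ge\|F\|_v-2^d\tau .$$
It does not depend on the new points. Split $\psi=\sum_\nu\psi_\nu$ into disjointly supported pieces, with $\psi_\nu$ vanishing outside $\Omega-\nu h_s$. Define
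$$Z_\nu(U)=\int U\psi_\nu-\frac1m\sum_i(U\psi_\nu)(x_i-\nu h_s).$$

If $\psi_\nu(x_i-\nu h_s)\ne0$, then $x_i\in\Omega$. In that case all nodes of the difference $\Delta_s$ at $x_i-\nu h_s$ have been observed, so $F-H=\Delta_s(f-f^{(s)})$ vanishes there. The block expansions converge uniformly by (2), and therefore
$$\Big|\int(F-H)\psi\Big|=\Big|\sum_\nu Z_\nu(F-H)\Big|\le\Xi\,\big(\Pi_s(F)+\Pi_s(H)\big),\tag{9}$$
where
$$\Xi=\sum_\nu\sum_t2^{-\delta|s-t|}\sup_{u\in\mathcal T_t,\ \pi_t(u)\le1}|Z_\nu(u)| .$$
For each $\nu$ the points $x_i-\nu h_s$ are independent and uniform. Lemma 6 gives $\mathbb E\,\Xi\le C\varepsilon$. Here and below, $C$ does not depend on $\varepsilon$ or $\eta$.

*Step 3: the error for one shape.* Put $a=\Pi_s(F)$ and $b=\Pi_s(H)$. The number $a$ is finite by the first estimate of Step 4. Since $f\in\mathcal K$,
$$\|H\|_v+b\le\|F\|_v+a=:R.$$
In particular, we always have $\|F-H\|_v\le2\|F\|_v+a$.

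Suppose that $\Xi\le1/2$. Then (9) gives
$$\|H\|_v\ge\operatorname{Re}\int H\psi\ge\|F\|_v-2^d\tau-\frac{a+b}2 .$$
It follows that $b\le3a+2^{d+1}\tau=:E$. Both $\operatorname{Re}\int F\psi$ and $\operatorname{Re}\int H\psi$ are then at least $R-E$. Hence
$$\|F\|_v,\ \|H\|_v\le R,\qquad\|(F+H)/2\|_v\ge R-E .$$
By uniform convexity of $L_v$, either $\|F-H\|_v\le\eta R$ or $R\le C_\eta E$. In both cases $\|F-H\|_v\le\eta R+2C_\eta E$.

Since $\mathbb P(\Xi>1/2)\le2C\varepsilon$, we conclude, after enlarging the constants, that
$$\big(\mathbb E\|\Delta_s(f-f^{(s)})\|_v^p\big)^{1/p}\le(\eta+C\varepsilon^{1/p})\|\Delta_sg\|_v+C_\eta\big(\Pi_s(\Delta_sg)+\tau\big).\tag{10}$$

*Step 4: summation over the shapes.* By (2)–(5) and $\gamma+\delta<r$,
$$\big\|(2^{\gamma|s|}\Pi_s(\Delta_sg))_s\big\|_{\ell_p}\le C\big\|(2^{\gamma|t|}\pi_t(g_t))_t\big\|_{\ell_p}\le C\varepsilon\|g\|_*+C_\varepsilon m^{\gamma-r-1/v}.$$
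Since $\zeta>0$, we also have $\tau\sum_{|s|\le S}2^{\gamma|s|}\lesssim n^{\gamma-r-1/v}$. The choice of $f^+$, together with Lemma 5 applied to $f-f^+$, gives
$$\|f-f^+\|_*\le2\big\|(2^{\gamma|s|}\|\Delta_s(f-f^{(s)})\|_v)_{|s|\le S}\big\|_{\ell_p}+Cn^{\gamma-r-1/v}.$$
Taking expectations and using (10), we get
$$\mathbb E\|f-f^+\|_*\le(2\eta+C\varepsilon^{1/p}+CC_\eta\varepsilon)\|g\|_*+C_{\eta,\varepsilon}\,m^{\gamma-r-1/v}.$$
Choose first $\eta$ and then $\varepsilon$ so that the bracket is at most $1/4$.

*Step 5: iteration.* Aborting adds at most $\|g\|_*/4$ to the expected error. The actual update therefore satisfies
$$\mathbb E\|f-f^+\|_*\le\tfrac12\|f-f^\circ\|_*+C'm^{\gamma-r-1/v}.$$
Start from any admissible function. Its error in $\|\cdot\|_*$ is $O(1)$ by (2). Apply the update with $m=\lceil n/i^2\rceil$ for $i=J,J-1,\dots,1$, where $J=\lceil(r+1)\log_2n\rceil$. The total cost is $O(n)$, and the expected error is
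$$\lesssim2^{-J}+\sum_{i\ge1}2^{-i}(n/i^2)^{\gamma-r-1/v}\lesssim n^{\gamma-r-1/v}.\qquad∎$$

### Hidden bumps

Fix an integer $L>\alpha+1$ and $\chi\in C_c^\infty(-\frac12,\frac12)$ such that $\varphi=\chi^{(L)}$ has $\varphi(0)=1$. Let $\varphi^s$ be the periodization of $\prod_l\varphi(2^{s_l}x_l)$.

**Lemma 8.** *Let $E$ be a non-empty set of indices $s\in\mathbb N_0^d$ with $|s|=j$, and suppose that $2^j\ge2n\,\#E$. Then, in cases (A) and (W) and for $1\le q\le\infty$,*
$$\varrho_n^{\rm ran}(X)_q\gtrsim2^{-rj}(\#E)^{-1/p}\Big\|\sum_{s\in E}\varphi^s\Big\|_q .$$

*Proof.* Let $b=\sum_{s\in E}\varphi^s$. Since $|\hat\varphi(z)|\lesssim\min\{|z|^L,|z|^{-L}\}$, the Fourier coefficients of $(\varphi^s)_t$ are $O(2^{-j}2^{-L|s-t|})$. Bernstein's inequality and its converse on dyadic blocks, applied in each variable, give
$$\|(\varphi^s)_t\|_a\lesssim2^{-j/a}2^{-L|s-t|}\qquad(1<a<\infty).$$
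Use the first bound in case (A), and the second with Proposition 4 in case (W). Young's inequality yields $\|b\|_X\lesssim2^{rj}(\#E)^{1/p}$.

Normalize $b$ in $X$. Its support has measure at most $1/(2n)$. Run a deterministic algorithm on the zero function, and let $y$ be uniform on $\mathbb T^d$. With probability at least $1/2$, none of the points used lies in $y+\operatorname{supp}b$. The algorithm then behaves identically on $b(\cdot-y)$ and $-b(\cdot-y)$. Its error, averaged over $y$ and the sign, is thus at least $\|b\|_q/2$. Fubini's theorem finishes the proof. ∎

*Proof of Theorem 3.* Choose $v\in(w,q)$ so close to $q$ that $\gamma=1/v-1/q$ is allowed in Proposition 7. Since $p<q$, Proposition 4 gives $B^\gamma_{v,p}\hookrightarrow B^\gamma_{v,q}\hookrightarrow L_q$. The expected $L_q$-error is therefore $\lesssim n^{\gamma-r-1/v}=n^{-r-1/q}$. The lower bound is Lemma 8 with $\#E=1$ and $2^j\asymp n$. ∎

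## 4. Randomized sampling numbers in $L_\infty$

**Theorem 9.** *In cases (A) and (W), for $d\in\mathbb N$,*
$$\varrho_n^{\rm ran}(X)_\infty\asymp n^{-r}\log(n)^{(d-1)(1/p'-r)_+}.$$

*Idea of proof.* In the uniform norm many shapes can add up at one point. Their union is then large, so a random point is likely to hit it. Around each hit we resample a thin slab. This gives the following refinement step.

**Proposition 10.** *In cases (A) and (W), let $p>1$, $w<v<\infty$ and $0<\rho<1/v'$. Given an admissible $f^\circ$, there is a randomized algorithm with $O(n)$ further evaluations whose output $\tilde f$ satisfies*
$$\mathbb E\|f-\tilde f\|_\infty\lesssim n^{-\rho}\log(n)^{(d-1)(1/p'-\rho)_+}\,\|f-f^\circ\|_{B^{\rho+1/v}_{v,p}}+n^{-r}.$$

The next three parts prove this. Put
$$g=f-f^\circ,\qquad\tau=n^{-r}\log(n)^{-d},\qquad\Omega=\{|g|>\tau\},\qquad M=\log(n)^{d-1}.$$
By (6), $|\Omega|\le(\|g\|_w/\tau)^w\lesssim n^{-1}\log(n)^C$.

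### A one-sided expansion

We use averages taken away from the point of evaluation, in the spirit of Rychkov's reproducing formula [16].

In one variable, let $I_j(x)$ be the dyadic interval of length $h_j$ containing $x$. Let $Q_jg(x)$ be the mean of $g$ over $I_j(x)+2h_j$. Put $R_0=Q_0$ and $R_j=Q_j-Q_{j-1}$ for $j\ge1$. If $m_b$ denotes the mean over $I_j(x)+bh_j$, then for $j\ge1$
$$R_jg(x)=m_2-\tfrac12(m_3+m_4)\quad\text{or}\quad R_jg(x)=m_2-\tfrac12(m_4+m_5).$$
Both are combinations of $m_3-m_2$, $m_4-m_3$ and $m_5-m_4$ with coefficients of modulus at most one.

In $d$ variables let $R_s=R_{s_1}\otimes\dots\otimes R_{s_d}$. It follows that
$$|R_sg(x)|\lesssim2^{|s|}\int_{B_s(x)}|\Delta_sg|,\qquad B_s(x)=\prod_l\ \bigcup_{b=2}^4\big(I_{s_l}(x_l)+bh_{s_l}\big).\tag{11}$$
For $y\in B_s(x)$, all nodes of $\Delta_sg(y)$ lie in
$$A_s(x)=x+\prod_l(h_{s_l},6h_{s_l}).$$
For fixed $x$, each point of $\mathbb T^d$ belongs to at most $5^d$ of the sets $A_s(x)$.

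Take $S$ from Lemma 5 for the exponents $\infty$ and $\gamma=0$. By that lemma and (11), the series $\sum_sR_sg$ converges absolutely and uniformly, and its terms with $|s|>S$ contribute $O(n^{-r})$. Its sum is $g$, because its partial sums over cubes are local means of the continuous function $g$.

Moreover $\|R_sg\|_\infty\lesssim2^{|s|/w}\|g\|_w$. By (6), the terms with $|s|<\frac12\log_2n$ also contribute $O(n^{-r})$. It remains to approximate the sum over
$$\mathcal S=\{s:\tfrac12\log_2n\le|s|\le S\}.$$

### Slabs

Let $j_0=\lfloor\frac1{2d}\log_2n\rfloor$. For each $s\in\mathcal S$ choose a direction $l(s)$ with $s_{l(s)}\ge j_0$. For a direction $l$ and a dyadic interval $I$ of length $h_{j_0}$, define
$$\Sigma=\{x:x_l\in I\},\qquad\Sigma^*=\Big\{x:x_l\in\bigcup_{b=0}^6(I+bh_{j_0})\Big\},\qquad G_\Sigma=\mathbf 1_\Sigma\sum_{s\in\mathcal S,\ l(s)=l}R_sg .$$
Then $\sum_{s\in\mathcal S}R_sg=\sum_\Sigma G_\Sigma$. Each point lies in $d$ slabs $\Sigma$ and in at most $7d$ enlarged slabs $\Sigma^*$. If $x\in\Sigma$ and $l(s)=l$, then $A_s(x)\subset\Sigma^*$.

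Put
$$\mu_\Sigma=|\Omega\cap\Sigma^*|,\qquad N_\Sigma=\big\|(2^{(\rho+1/v)|s|}\|\Delta_sg\|_{L_v(\Sigma^*)})_s\big\|_{\ell_p}.$$
Since $p\le v$ and $\rho+1/v<1$, Minkowski's inequality and (5) give
$$\Big(\sum_\Sigma N_\Sigma^v\Big)^{1/v}\lesssim\|g\|_{B^{\rho+1/v}_{v,p}}.\tag{12}$$
We claim that
$$\|G_\Sigma\|_\infty\lesssim n^{-r}+M^{(1/p'-\rho)_+}\mu_\Sigma^\rho N_\Sigma.\tag{13}$$

Fix $x\in\Sigma$ and write $\mu=\mu_\Sigma$. For the indices $s$ occurring in $G_\Sigma$, put $\mu_s=|\Omega\cap A_s(x)|$ and $\beta_s=2^{|s|}\mu_s$. Then $\beta_s\lesssim1$ and $\sum_s\mu_s\le5^d\mu$.

On $B_s(x)$ we have $|\Delta_sg|\le2^d\tau$ outside a set of measure at most $2^d\mu_s$. Apply Hölder's inequality first in (11) and then in the sum over $s$. This gives
$$|G_\Sigma(x)|\lesssim\tau\,\#\mathcal S+N_\Sigma\,\big\|(\beta_s^{1/v'}2^{-\rho|s|})_s\big\|_{\ell_{p'}}.$$
The first term is $O(n^{-r})$. For the second we may assume $\mu>0$. We split the sequence by the level $j=|s|$, and use $p'\ge v'$.

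- **Levels with $2^j\mu\le1$.** One level has $\ell_{p'}$-norm at most its $\ell_{v'}$-norm, which is $\lesssim(2^j\mu)^{1/v'}2^{-\rho j}$. Since $\rho<1/v'$, these bounds sum to $O(\mu^\rho)$.
- **Levels with $2^j\mu>1$, if $\rho p'\ge1$.** Since $\beta_s^{p'/v'}\lesssim\beta_s$, the $p'$-th power of the norm is $\lesssim\sum_s\mu_s2^{(1-\rho p')|s|}\lesssim\mu^{\rho p'}$.
- **Levels with $2^j\mu>1$, if $\rho p'<1$.** The same sum, restricted to $2^j\mu\le M$, is $\lesssim\mu^{\rho p'}M^{1-\rho p'}$. Each level has $O(M)$ indices. So the levels with $2^j\mu>M$ add $\lesssim M(\mu/M)^{\rho p'}$, which is the same quantity.

This proves (13).

### Resampling

Evaluate $g$ at $n$ independent uniform points. Mark $\Sigma$ if one of them falls into $\Omega\cap\Sigma^*$. A slab stays unmarked with probability at most $e^{-n\mu_\Sigma}$. By (12),
$$\mathbb E\max_{\Sigma\text{ unmarked}}\mu_\Sigma^\rho N_\Sigma\le\Big(\sum_\Sigma e^{-n\mu_\Sigma}\mu_\Sigma^{\rho v}N_\Sigma^v\Big)^{1/v}\lesssim n^{-\rho}\|g\|_{B^{\rho+1/v}_{v,p}}.\tag{14}$$

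The expected number of marked slabs is at most $7dn|\Omega|\lesssim\log(n)^C$. If more than $n^{1/(8d)}$ slabs are marked, return $f^\circ$. By Markov's inequality and the bound for $\|g\|_\infty$ in Lemma 5, this event contributes $O(n^{-r})$ to the expected error.

Otherwise, evaluate $g$ at $n'=\lceil n^{1-1/(8d)}\rceil$ fresh uniform points $y_i$ in each marked $\Sigma^*$. This costs $O(n)$ values in total.

Every value of $G_\Sigma$ is a known combination, with bounded coefficients, of $O(\log(n)^d)$ means of $g$ over dyadic boxes $B\subset\Sigma^*$ with $|B|\gtrsim2^{-S}$. Estimate each such mean by
$$\frac{|\Sigma^*|}{n'|B|}\sum_ig(y_i)\mathbf 1_B(y_i),$$
and call the resulting function $\tilde G_\Sigma$. We have $n'|B|/|\Sigma^*|\gtrsim n^{1/(4d)}$, and only polynomially many boxes occur. Bernstein's deviation inequality and a union bound give
$$\mathbb E\max_{\Sigma\text{ marked}}\|G_\Sigma-\tilde G_\Sigma\|_\infty\lesssim\|g\|_\infty\,n^{-1/(8d)}\log(n)^{d+1}\lesssim n^{-r}.$$

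Return $\tilde f=f^\circ+\sum_{\Sigma\text{ marked}}\tilde G_\Sigma$. Each point lies in only $d$ slabs, so (13) and (14) complete the proof of Proposition 10. ∎

*Proof of Theorem 9.* For the upper bound there are three cases.

- Let $p=1$. Apply Proposition 7 with $v$ large and $\gamma=1/v$. Nikol'skii's inequality gives $B^{1/v}_{v,1}\hookrightarrow L_\infty$, so the error is $\lesssim n^{-r}$.
- Let $p>1$ and $r>1/p'$. Choose $1/p'<\rho<\min\{1,r\}$, and $v$ so large that $\gamma=\rho+1/v$ is allowed in Proposition 7. That proposition yields an admissible $f^\circ$ with $\mathbb E\|f-f^\circ\|_{B^{\gamma}_{v,p}}\lesssim n^{\rho-r}$. Proposition 10 then gives the error $n^{-r}$.
- Let $p>1$ and $r\le1/p'$. Take $\rho=r$ and $v>\max\{w,p'\}$ with $r<1/v'$. We have $X\hookrightarrow B^{r+1/v}_{v,p}$, by the Hausdorff–Young and Hölder inequalities in case (A) and by Proposition 4 in case (W). Apply Proposition 10 to any admissible $f^\circ$.

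For the lower bound, Lemma 8 with $\#E=1$ gives $n^{-r}$. Next let $E$ be the whole level $j$, where $j$ is minimal with $2^j\ge2n\,\#E$. Then $\#E\asymp M$, $\ 2^j\asymp nM$ and $\sum_{s\in E}\varphi^s(0)=\#E$. Lemma 8 now gives $n^{-r}M^{1/p'-r}$. ∎

## 5. Deterministic and randomized sampling numbers

**Proposition 11** ([4, Moeller 2026], [5, Byrenheid and Ullrich 2017], [6, Temlyakov 1993]).

1. *For $0<p\le2<q<\infty$ and $\alpha>\frac12-\frac1q+(1-\frac1p)_+$,*
$$c_n(\mathcal A_p^\alpha)_q\asymp n^{-(\alpha+1/p+1/q-1)}\log(n)^{(d-1)(\alpha-1/2+1/q)}.$$
2. *For $2\le p<q<\infty$ and $\alpha>1/p$,*
$$\varrho_n(W_p^\alpha)_q\asymp\big(n^{-1}\log(n)^{d-1}\big)^{\alpha-1/p+1/q}.$$
3. *For $\alpha>1/2$,*
$$\varrho_n(W_2^\alpha)_\infty\asymp n^{-\alpha+1/2}\log(n)^{(d-1)\alpha}.$$

Under the respective assumptions, and with $p\ge1$ in the first case, Theorems 3 and 9 give
$$\frac{c_n(\mathcal A_p^\alpha)_q}{\varrho_n^{\rm ran}(\mathcal A_p^\alpha)_q}\asymp\log(n)^{(d-1)(\alpha-\frac12+\frac1q)},\qquad
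\frac{\varrho_n(W_p^\alpha)_q}{\varrho_n^{\rm ran}(W_p^\alpha)_q}\asymp\log(n)^{(d-1)(\alpha-\frac1p+\frac1q)},$$
$$\frac{\varrho_n(W_2^\alpha)_\infty}{\varrho_n^{\rm ran}(W_2^\alpha)_\infty}\asymp\log(n)^{(d-1)\min\{\alpha,\,2\alpha-1\}}.$$

For $d\ge2$ all three ratios tend to infinity. In $L_2$, random function values match optimal deterministic linear measurements on the Wiener classes. In the range of the first ratio they are strictly better.

Randomness is essential for this gain, since adaptivity improves deterministic methods on convex symmetric classes by at most a factor of two. We do not know whether adaptivity is needed in Theorems 3 and 9. The case $p<1$, $q>2$ and the deterministic questions of [1, 4] are not settled here.

## References

[1] M. Moeller, *Gelfand and sampling numbers for weighted mixed Wiener classes in $L_2$*, talk, Mathematical Signal and Image Analysis, 21 March 2023.

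[2] T. Jahn, T. Ullrich, F. Voigtlaender, *Sampling numbers of smoothness classes via $\ell^1$-minimization*, J. Complexity 79 (2023).

[3] M. Moeller, S. Stasyuk, T. Ullrich, *Best $m$-term trigonometric approximation in weighted Wiener spaces and applications*, arXiv:2508.07336.

[4] M. Moeller, *Gelfand and sampling numbers of weighted Wiener spaces*, arXiv:2611.12558.

[5] G. Byrenheid, T. Ullrich, *Optimal sampling recovery of mixed order Sobolev embeddings via discrete Littlewood–Paley type characterizations*, Anal. Math. 43 (2017).

[6] V. N. Temlyakov, *On approximate recovery of functions with bounded mixed derivative*, J. Complexity 9 (1993).

[7] Dinh Dũng, V. Temlyakov, T. Ullrich, *Hyperbolic Cross Approximation*, Birkhäuser, 2018.

[8] S. Heinrich, *Randomized approximation of Sobolev embeddings*, in: Monte Carlo and Quasi-Monte Carlo Methods 2006, Springer, 2008.

[9] G. W. Wasilkowski, H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp. 76 (2007).

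[10] D. Krieg, *Optimal Monte Carlo methods for $L^2$-approximation*, Constr. Approx. 49 (2019).

[11] F. Y. Kuo, G. W. Wasilkowski, H. Woźniakowski, *On the power of standard information for $L_\infty$ approximation in the randomized setting*, BIT 49 (2009).

[12] G. Byrenheid, R. J. Kunsch, V. K. Nguyen, *Monte Carlo methods for uniform approximation on periodic Sobolev spaces with mixed smoothness*, J. Complexity 46 (2018).

[13] S. Heinrich, *Lower bounds for the complexity of Monte Carlo function approximation*, J. Complexity 8 (1992).

[14] S. Heinrich, *Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case*, J. Complexity 81 (2024).

[15] D. Gross, *Recovering low-rank matrices from few coefficients in any basis*, IEEE Trans. Inform. Theory 57 (2011).

[16] V. S. Rychkov, *On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains*, J. London Math. Soc. 60 (1999).

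[17] J. Bergh, J. Löfström, *Interpolation Spaces. An Introduction*, Springer, 1976.

[18] L. D. Brown, R. Purves, *Measurable selections of extrema*, Ann. Statist. 1 (1973).
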